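\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\SSG}{\mathcal{SSG}}
\newcommand{\fA}{\mathfrak A}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\tS}{\mathsf S}
\newcommand{\tL}{\mathsf L}
\newcommand{\tR}{\mathsf R}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\usage}[1]{\par\noindent\textbf{Usage note.} #1}

\title{Measure Neural Mappings: A Short Proof of the Stack Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

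\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the Stack Limit theorem of Baptista, Calvello, Chen, Stuart and Vaes. The theorem says that a post-norm transformer, run on $N$ samples from a possibly noncompact law $\mu$, has expected $W_p$ error at most $C(\E W_p(\mu^N,\mu)+N^{-1/2})$. Because a post-norm block has bounded output, only the attention error truncated at $1$ matters. A one-line inequality bounds the truncated error by a linear functional of the key measure, with no empirical softmax denominator. One moment estimate and one induction over the layers finish the proof. We obtain the whole theorem, for every $p\geq1$, all three block types and the architecture-sensitive rates, under hypotheses implied by the original ones. The companion rates for unnormalized attention, grouped evaluation, several heads, pre-norm stacks and Set Transformers follow in a few lines each.
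\end{abstract}

\section{Introduction}\label{sec:intro}

A transformer without positional encodings acts on the empirical measure of its tokens. To use it as an operator on probability laws, one must know that its output on a large sample is close to its output on the sampled law. \citet{mnm} call this property ensemble consistency. Their main result, the Stack Limit theorem, proves it with a rate for post-norm transformers on noncompact inputs.

The obstacle is that attention is a ratio of two empirical averages. When the tokens are unbounded, the denominator has no deterministic lower bound. Our observation is that the Stack Limit theorem can be proved without estimating this ratio in $L^p$. Layer normalization truncates the error, and the truncated error is dominated by an ordinary centered average.

\subsection{Literature Review}

We first describe the existing limit theorems, and then the sources of the techniques used here.

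\subsubsection{Continuum Limits of Attention}

Attention was formulated on measures by \citet{vuckovic}, who proved Wasserstein stability on compact sets, and by \citet{sander}. \citet{boursier} and \citet{bohbot} prove concentration of attention for sub-Gaussian tokens. \citet{chen} obtain an $N^{-1/2}$ token error for continuous-depth models under compactness assumptions. \citet{cole} prove H\"older stability in $W_1$, and the resulting sampling rates, for unnormalized transformers on sub-Gaussian laws.

The only proof of the Stack Limit theorem that we know is the original one, which is supported by an appendix of eighteen lemmas and propositions. It has four parts. The first bounds the attention ratio for a fixed query, by splitting on the event that the denominator is small and tracking how the bound depends on the query. The second estimates the softmax weight that a token gives to itself. The third develops Wasserstein stability for the later, compactly supported layers. The fourth runs two inductions, one for the basic rate and one, with an oracle stack, for the refined rate.

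\subsubsection{Related Techniques}

Attention is a self-normalized importance sampling estimator. For bounded test functions, there is a standard way to remove its denominator by adding and subtracting the unnormalized estimator \citep{crisan,agapiou}. Lemma~\ref{lem:ratio} is a variant of that device. Our test function is unbounded, and the boundedness is supplied instead by the map that follows attention. Untruncated moment bounds for such ratios are given by \citet{doukhan} and \citet{deligiannidis}; we do not use them.

The induction is the synchronous coupling of \citet{sznitman}, which is also the idea behind the oracle stack of \citet{mnm}. That attention depends on the measure through linear statistics is the source of the fast rate in \citet{chen}. From \citet{mnm} we keep the Lipschitz bound \eqref{eq:lip}, the weight bound \eqref{eq:weight} and the separation of the diagonal term. All three are proved here.

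\subsection{Contributions and Outline}

\begin{enumerate}
\item (A Linear Bound for Each Block) We bound the error of a block by the integral of one explicit kernel against the key measure. This replaces the small-denominator analysis and the compact Wasserstein stability theory. The self-interaction becomes one summand of an average.
\item (A Single Induction) One recursion covers the first layer and the later ones, and gives the refined rate directly. The basic rate is a consequence.
\item (Companion Results) The same two lemmas give the other sampling rates of \citet{mnm}. They also give ensemble consistency with no smallness condition on the attention matrices.
\end{enumerate}

Section~\ref{sec:mnm} recalls the framework, Section~\ref{sec:main} contains the results, and Section~\ref{sec:conclusion} concludes. The complete proof of the main theorem consists of Lemma~\ref{lem:ratio}, Lemma~\ref{lem:average} (proved in Appendix~\ref{app}) and the proof of Theorem~\ref{thm:stack}.

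\subsection{Notation}

Throughout, $p\geq1$ is fixed, $r=\max\{p,2\}$ and $[N]=\{1,\dots,N\}$. We write $|\cdot|$ for the Euclidean norm, $\|\Theta\|$ for the spectral norm and $\|Z\|_s=(\E|Z|^s)^{1/s}$. The class $\cP_p$ consists of the laws with finite $p$th moment, and $\mu^N$ is the empirical measure of $N$ i.i.d.\ samples from $\mu$. Constants $c,C>0$ may depend on $p$, the network and the laws, but never on sample sizes, sample values or the query.

Let $\psi_\rho(u)=\log\int e^{\langle u,y\rangle}\rho(dy)$. If $\psi_\rho$ is finite everywhere, then $\rho$ has all moments and $\psi_\rho$ is smooth. Its gradient and Hessian at $u$ are the mean and covariance of the tilted law $e^{\langle u,y\rangle-\psi_\rho(u)}\rho(dy)$.

\begin{definition}[Strong Sub-Gaussian]
For $a>0$, we write $\rho\in\SSG_a$ if $\psi_\rho$ is finite and $\|\nabla^2\psi_\rho\|\leq a^2$ everywhere.
\end{definition}

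By the covariance formula, every law supported in $\{|y|\leq a\}$ belongs to $\SSG_a$.

We use three textbook facts. First, the obvious couplings give
\begin{equation}\label{eq:couplings}
W_p^p(f_\sharp\lambda,g_\sharp\lambda)\leq\int|f-g|^p\,d\lambda,
\qquad
W_p(f_\sharp\lambda,f_\sharp\lambda')\leq\mathrm{Lip}(f)\,W_p(\lambda,\lambda').
\end{equation}
Second, $\E W_p(\mu^N,\mu)\to0$ for $\mu\in\cP_p$ \citep[Chapter~2]{panaretos}. Third, for independent centered real variables in $L^s$, $1\leq s<\infty$, the Marcinkiewicz--Zygmund inequalities say that $\|\sum\zeta_j\|_s$ and $\|(\sum\zeta_j^2)^{1/2}\|_s$ agree up to factors depending only on $s$ \citep[Section~10.3]{chow}. Apply them to each coordinate of i.i.d.\ centered vectors. Minkowski's inequality and the Cauchy--Schwarz inequality then give, respectively,
\begin{equation}\label{eq:mz}
\Big\|\sum_{j=1}^n\zeta_j\Big\|_s\leq C\sqrt n\,\|\zeta_1\|_s\quad(s\geq2),
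\qquad
\E\Big|\sum_{j=1}^n\zeta_j\Big|\geq c\sqrt n\,\E|\zeta_1|,
\end{equation}
with constants depending only on $s$ and the dimension.

\section{Measure Neural Mappings}\label{sec:mnm}

The following notions are due to \citet{mnm}. We state them for the metric $W_p$.

\begin{definition}[Ensemble Consistency and Measure Neural Mappings]
An operator $\mathsf G$ on probability measures is \emph{ensemble consistent} on a class of laws if $W_p(\mathsf G(\mu^N),\mathsf G(\mu))\to0$ in probability for every $\mu$ in the class. It is a \emph{measure neural mapping} if, in addition, $\mathsf G(\mu)=\mathfrak G(\cdot;\mu)_\sharp\mu$ for a neural network $\mathfrak G$ whose inputs are a point and a measure.
\end{definition}

A transformer that moves its input tokens has this pushforward form by construction. By Markov's inequality, it is a measure neural mapping as soon as its expected $W_p$ error tends to zero.

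\section{Transformer Measure Neural Mappings}\label{sec:main}

\paragraph{Informal theorem.}
Send the same token through the network twice, once with empirical keys and once with population keys. The two outputs differ by $O(N^{-1/2})$ in $L^p$. The population network is a Lipschitz map, so the only other error is a multiple of $W_p(\mu^N,\mu)$.

\paragraph{From one block to a stack.}
At each layer, the new error is at most a multiple of the old error plus a kernel average over the population tokens. These tokens are i.i.d.\ and the kernel is centered, so the average has order $N^{-1/2}$.

\subsection{Attention on Measures}

\begin{definition}[Attention on Measures]
Let $\Theta=Q^\top K$ be the query--key matrix and $V$ the value matrix. For a key law $\eta$ with $\psi_\eta$ finite everywhere, and a query law $\mu$, set
\[
\fA(x;\eta)=\frac{\int y\,e^{\langle x,\Theta y\rangle}\eta(dy)}{\int e^{\langle x,\Theta y\rangle}\eta(dy)}=\nabla\psi_\eta(\Theta^\top x),
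\qquad
\sA(\mu,\eta)=\big(V\fA(\cdot;\eta)\big)_\sharp\mu .
\]
\end{definition}

If $\rho\in\SSG_a$, the Hessian bound gives
\begin{equation}\label{eq:lip}
|\fA(x;\rho)-\fA(x';\rho)|\leq a^2|\Theta^\top(x-x')|.
\end{equation}

\begin{definition}[Admissible Inputs]\label{def:adm}
A query--key pair $(\mu,\rho)$ is \emph{cross-admissible} for $\Theta$ if, for some $a>0$, we have $\rho\in\SSG_a$ and
\begin{equation}\label{eq:H1}
\int\exp\big(\tfrac12pr\,a^2|\Theta^\top x|^2\big)\,\mu(dx)<\infty .
\end{equation}
A law $\mu$ is \emph{self-admissible} for $\Theta$ if $(\mu,\mu)$ is cross-admissible and
\begin{equation}\label{eq:H2}
\int\exp\big(2p\|\Theta\|\,|x|^2\big)\,\mu(dx)<\infty .
\end{equation}
\end{definition}

Compactly supported laws are admissible in both senses, for every $\Theta$.

\begin{remark}[The original hypotheses imply admissibility]\label{rem:hyp}
The hypotheses of \citet{mnm} involve the number
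\[
c(r)=\frac{r}{2(r(r+3)-1)}+\frac{r(r+1)(r+2)}{2(r+3)}>\frac{r^2}{2}.
\]
For a first block with prescribed queries, they assume $\rho\in\SSG_a$ and \eqref{eq:H1} with $pr/2$ replaced by the larger number $pc(r)/r$. For self-attention, they assume $\mu\in\SSG_a$ and $\mu(|x|\geq t)\leq2e^{-t^\alpha/\tau}$ for all $t\geq0$. Here either $\alpha>2$, or $\alpha=2$ and
\[
\frac pr\,c(r)a^2\|\Theta\|^2<\frac1\tau,
\qquad
2p\|\Theta\|+2p^2a^2\|\Theta\|^2<\frac1\tau .
\]
The tail bound makes $e^{b|x|^2}$ integrable for every $b$ if $\alpha>2$, and for $b<1/\tau$ if $\alpha=2$. Hence \eqref{eq:H1} and \eqref{eq:H2} hold. Their cross-attention assumption consists of $\rho\in\SSG_a$, the tail bound on $\mu$ and, if $\alpha=2$, the first inequality. It gives \eqref{eq:H1} in the same way.
\end{remark}

\subsection{Two Single-Layer Estimates}

Fix $\Theta$ and a key law $\rho$ with $\psi_\rho$ finite everywhere. Define the weight and the \emph{kernel} of $(\Theta,\rho)$ by
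\begin{equation}\label{eq:kernel}
w(x,y)=e^{\langle x,\Theta y\rangle-\psi_\rho(\Theta^\top x)},
\qquad
k(x,y)=\Big(w(x,y)-1,\ \ w(x,y)\big(y-\fA(x;\rho)\big)\Big).
\end{equation}
The kernel is smooth. It is also centered: $\int k(x,y)\rho(dy)=0$ for every $x$.

\begin{lemma}[Truncated Ratio]\label{lem:ratio}
For every query $x$ and every law $\eta$ with $\psi_\eta$ finite everywhere,
\[
\min\big\{1,|\fA(x;\eta)-\fA(x;\rho)|\big\}\leq2\,\Big|\int k(x,y)\,\eta(dy)\Big|.
\]
\end{lemma}

\begin{proof}
Put $v=\fA(x;\eta)-\fA(x;\rho)$ and $Z=\int w(x,y)\eta(dy)>0$. The integral of $k$ equals $(Z-1,Zv)$. For $t=\min\{1,|v|\}$ we have
\[
t=(1-Z)t+Zt\leq|Z-1|+|Zv|.\qedhere
\]
\end{proof}

\begin{lemma}[Kernel Average]\label{lem:average}
Let $Y_1,\dots,Y_N$ be i.i.d.\ with law $\rho$, and let $\xi\sim\mu$. Assume one of the following:
\begin{enumerate}
\item \textup{(Cross)} $\xi$ is independent of $(Y_j)_j$, and $(\mu,\rho)$ is cross-admissible;
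\item \textup{(Self)} $\xi=Y_1$, and $\mu=\rho$ is self-admissible.
\end{enumerate}
Then, for $q=p+\frac12$ and hence also for $q=p$,
\[
\Big\|\frac1N\sum_{j=1}^Nk(\xi,Y_j)\Big\|_q\leq CN^{-1/2}.
\]
\end{lemma}

\usage{Theorem~\ref{thm:stack} uses only $q=p$. The extra half moment is for Theorem~\ref{thm:attention}. The proof, in Appendix~\ref{app}, applies \eqref{eq:mz} conditionally on $\xi$.}

\subsection{Transformer Blocks}

\begin{definition}[Post-Norm Blocks]\label{def:block}
Block $\ell$ has matrices $\Theta_\ell,V_\ell$ and a bounded Lipschitz map $\Phi_\ell$, all of compatible dimensions. It has a type $\kappa_\ell\in\{\tS,\tL,\tR\}$ and, unless $\kappa_\ell=\tS$, a fixed auxiliary law $\nu_\ell$. With $\fA_\ell$ the attention map of $\Theta_\ell$, set
\[
F_\ell(x;\eta)=\Phi_\ell\big(x+V_\ell\fA_\ell(x;\eta)\big),
\qquad
\sB_\ell(\eta)=
\begin{cases}
F_\ell(\cdot;\eta)_\sharp\eta,&\kappa_\ell=\tS,\\
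F_\ell(\cdot;\nu_\ell)_\sharp\eta,&\kappa_\ell=\tL,\\
F_\ell(\cdot;\eta)_\sharp\nu_\ell,&\kappa_\ell=\tR.
\end{cases}
\]
\end{definition}

The blocks of \citet{mnm} are the case $\Phi_\ell=f^{\mathrm{LN}}_{\ell,2}\circ(\Id+f^{\mathrm{NN}}_\ell)\circ f^{\mathrm{LN}}_{\ell,1}$, with a Lipschitz feed-forward map and two layer normalizations. Up to affine maps on either side, a layer normalization on $\R^d$ is $v\mapsto v/(|v|^2/d+\varepsilon)^{1/2}$ with $\varepsilon>0$. This map is bounded by $\sqrt d$ and its Jacobian by $\varepsilon^{-1/2}$, so such a $\Phi_\ell$ is bounded and Lipschitz.

\begin{assumption}[Finite Stack]\label{ass:stack}
There are $L$ fixed blocks. The law $\nu_\ell$ is strong sub-Gaussian when $\kappa_\ell=\tL$. It is compactly supported when $\kappa_\ell=\tR$ and $\ell\geq2$.
\end{assumption}

Let $\ell_\tR$ be the index of the first $\tR$ block, with $\ell_\tR=L+1$ if there is none. By Remark~\ref{rem:hyp}, the next statement contains the Stack Limit theorem of \citet{mnm}.

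\begin{theorem}[Stack Limit]\label{thm:stack}
Let Assumption~\ref{ass:stack} hold and let $\mu_0\in\cP_p$. Impose the first-block condition: $\mu_0$ is self-admissible for $\Theta_1$ if $\kappa_1=\tS$, and $(\nu_1,\mu_0)$ is cross-admissible for $\Theta_1$ if $\kappa_1=\tR$. Let $\mu_0^N$ be the empirical measure of i.i.d.\ samples $X_1,\dots,X_N$ from $\mu_0$, and put $\mu_\ell=\sB_\ell(\mu_{\ell-1})$ and $\mu_\ell^N=\sB_\ell(\mu_{\ell-1}^N)$. Then
\begin{equation}\label{eq:refined}
\E W_p(\mu_L^N,\mu_L)\leq C\bigg[\mathbf 1_{\{\ell_\tR=L+1\}}\E W_p(\mu_0^N,\mu_0)
+\Big(\sum_{\ell<\ell_\tR}\mathbf 1_{\{\kappa_\ell=\tS\}}+\mathbf 1_{\{\ell_\tR\leq L\}}\Big)N^{-1/2}\bigg].
\end{equation}
Moreover, for every $\ell\in[L]$,
\begin{equation}\label{eq:basic}
\E W_p(\mu_\ell^N,\mu_\ell)\leq C\Delta_N\longrightarrow0,
\qquad
\Delta_N=
\begin{cases}
\E W_p(\mu_0^N,\mu_0)+N^{-1/2},&\kappa_1=\tS,\\
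\E W_p(\mu_0^N,\mu_0),&\kappa_1=\tL,\\
N^{-1/2},&\kappa_1=\tR.
\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: the coupling.}
We label each token by the point at which it entered the network. Start from the label laws $(\lambda_0,\lambda_0^N)=(\mu_0,\mu_0^N)$ and the maps $T_0=T_0^N=\Id$. At layer $\ell$, define label laws, queries and keys by
\[
\begin{array}{c|ccc}
\kappa_\ell&(\lambda_\ell,\lambda_\ell^N)&(U_\ell,U_\ell^N)&(\rho_\ell,\rho_\ell^N)\\[2pt]\hline
\tS&(\lambda_{\ell-1},\lambda_{\ell-1}^N)&(T_{\ell-1},T_{\ell-1}^N)&(\mu_{\ell-1},\mu_{\ell-1}^N)\\[2pt]
\tL&(\lambda_{\ell-1},\lambda_{\ell-1}^N)&(T_{\ell-1},T_{\ell-1}^N)&(\nu_\ell,\nu_\ell)\\[2pt]
\tR&(\nu_\ell,\nu_\ell)&(\Id,\Id)&(\mu_{\ell-1},\mu_{\ell-1}^N)
\end{array}
\]
and set $T_\ell(z)=F_\ell(U_\ell(z);\rho_\ell)$ and $T_\ell^N(z)=F_\ell(U_\ell^N(z);\rho_\ell^N)$. By Definition~\ref{def:block},
\[
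\mu_\ell=(T_\ell)_\sharp\lambda_\ell,\qquad\mu_\ell^N=(T_\ell^N)_\sharp\lambda_\ell^N .
\]
Each $\rho_\ell$ is strong sub-Gaussian, either by hypothesis or because $\Phi_{\ell-1}$ is bounded. By \eqref{eq:lip}, the deterministic maps $F_\ell(\cdot;\rho_\ell)$ and $T_\ell$ are Lipschitz. For a random function $f$ of the label, write $\|f\|_{(\ell)}=(\E\int|f|^p\,d\lambda_\ell^N)^{1/p}$. Let $D_\ell=\|T_\ell^N-T_\ell\|_{(\ell)}$, so that $D_0=0$.

\smallskip
\emph{Step 2: the recursion.}
We claim that
\begin{equation}\label{eq:recursion}
D_\ell\leq CD_{\ell-1}+C\,\mathbf 1_{\{\ell\leq\ell_\tR,\ \kappa_\ell\neq\tL\}}N^{-1/2}.
\end{equation}
For an $\tL$ block, this follows from the Lipschitz property of $F_\ell(\cdot;\nu_\ell)$. Otherwise, let $k$ be the kernel of $(\Theta_\ell,\mu_{\ell-1})$. Since $\Phi_\ell$ is bounded and Lipschitz, we have $|\Phi_\ell(v)-\Phi_\ell(v')|\leq C\min\{1,|v-v'|\}$. Replace $\rho_\ell^N$ by $\rho_\ell$ using Lemma~\ref{lem:ratio}, and then $U_\ell^N$ by $U_\ell$ using \eqref{eq:lip}. This gives
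\begin{equation}\label{eq:block}
|T_\ell^N(z)-T_\ell(z)|\leq C\,\Big|\int k\big(U_\ell^N(z),T_{\ell-1}^N(z')\big)\lambda_{\ell-1}^N(dz')\Big|+C\,|U_\ell^N(z)-U_\ell(z)|.
\end{equation}
We compare the integral with
\[
J(z)=\int k\big(U_\ell(z),T_{\ell-1}(z')\big)\lambda_{\ell-1}^N(dz').
\]
For $\ell=1$ the two are equal. For $\ell\geq2$, all arguments of $k$ lie in a deterministic ball, on which the smooth function $k$ is Lipschitz. In both cases the two differ by at most
\[
C\,|U_\ell^N(z)-U_\ell(z)|+C\int|T_{\ell-1}^N-T_{\ell-1}|\,d\lambda_{\ell-1}^N .
\]
Each of these terms has $\|\cdot\|_{(\ell)}$ norm at most $CD_{\ell-1}$, the first by the table and the second by Jensen's inequality. Hence $D_\ell\leq CD_{\ell-1}+C\|J\|_{(\ell)}$.

If $\ell>\ell_\tR$, then $\lambda_{\ell-1}^N=\lambda_{\ell-1}$, and $J=0$ because $k$ is centered. If $\ell\leq\ell_\tR$, then $\lambda_{\ell-1}^N=\mu_0^N$, and the points $Y_j=T_{\ell-1}(X_j)$ are i.i.d.\ with law $\mu_{\ell-1}$. Therefore
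\[
\|J\|_{(\ell)}=\Big\|\frac1N\sum_{j=1}^Nk(\xi,Y_j)\Big\|_p ,
\]
where $\xi=Y_1$ for an $\tS$ block, by exchangeability, and $\xi\sim\nu_\ell$ is independent of the sample for an $\tR$ block. The laws involved are admissible, by hypothesis if $\ell=1$ and by compact support if $\ell\geq2$. Lemma~\ref{lem:average} now gives \eqref{eq:recursion}.

\smallskip
\emph{Step 3: the rates.}
The triangle inequality through $(T_L)_\sharp\lambda_L^N$ and \eqref{eq:couplings} yield
\begin{equation}\label{eq:final}
\E W_p(\mu_L^N,\mu_L)\leq D_L+\mathrm{Lip}(T_L)\,\E W_p(\lambda_L^N,\lambda_L).
\end{equation}
The two label laws coincide if there is an $\tR$ block, and are $\mu_0^N$ and $\mu_0$ otherwise. Iterating \eqref{eq:recursion} proves \eqref{eq:refined}.

Applied to the first $\ell$ blocks, \eqref{eq:refined} gives \eqref{eq:basic} when $\kappa_1\in\{\tS,\tR\}$. When $\kappa_1=\tL$, we must absorb the term $N^{-1/2}$. Since $W_p$ dominates the distance between means, \eqref{eq:mz} gives
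\begin{equation}\label{eq:lower}
\E W_p(\mu_0^N,\mu_0)\geq cN^{-1/2}\,\E|X_1-\E X_1|.
\end{equation}
This suffices unless $\mu_0$ is a Dirac mass, in which case every error is zero.
\end{proof}

The first-block condition is needed only for the rate. The next statement covers, for example, all finite Gaussian mixtures with arbitrary attention matrices. For unnormalized stacks on sub-Gaussian laws, compare the $W_1$ rates of \citet{cole}.

\begin{corollary}[Consistency without Smallness]\label{cor:consistency}
Under Assumption~\ref{ass:stack}, if $\psi_{\mu_0}$ is finite everywhere, then $\E W_p(\mu_L^N,\mu_L)\to0$.
\end{corollary}

\begin{proof}
If $\kappa_1=\tL$, then $D_1=0$. Otherwise Lemma~\ref{lem:ratio} gives $D_1\leq C\|\min\{1,|N^{-1}\sum_jk(\xi,X_j)|\}\|_p$, with $k$ and $\xi$ as in Step~2. This tends to zero by the law of large numbers conditionally on $\xi$, and bounded convergence. For $\ell\geq2$, the proof of \eqref{eq:recursion} did not use the first-block condition, so $D_L\to0$. Finally, $(T_L)_\sharp\lambda_L^N$ is either $\mu_L$ or the empirical measure of $N$ i.i.d.\ samples from this compactly supported law.
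\end{proof}

\begin{remark}[Pre-norm stacks]
A pre-norm block has $F(x;\eta)=\Phi(x+V\fA(h(x);\tilde h_\sharp\eta))$, where $h,\tilde h$ are bounded and Lipschitz and $\Phi$ is only Lipschitz. The attention values are now bounded, so truncating their difference loses only a constant factor. Thus \eqref{eq:block} holds with the kernel $k(h(x),\tilde h(y))$, where $k$ is the kernel of $(\Theta_\ell,\tilde h_\sharp\rho_\ell)$. This kernel is centered, bounded and globally Lipschitz, so its averages are $O(N^{-1/2})$ directly by \eqref{eq:mz}. The proof above, including \eqref{eq:lower}, then gives $\E W_p(\mu_L^N,\mu_L)\leq C\,\E W_p(\mu_0^N,\mu_0)$ for all input and auxiliary laws in $\cP_p$.
\end{remark}

\subsection{Self-Attention and Cross-Attention Limits}

\citet{mnm} also prove the rate for an attention layer that is not followed by normalization. Theorem~\ref{thm:stack} no longer depends on that result, but we can recover it. As in \citet{mnm} and \citet{boursier}, we bound empirical attention by the largest key on an exceptional event. We do so after averaging over the query, so there are no query-dependent constants to track.

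\begin{theorem}[Noncompact Attention]\label{thm:attention}
If $\mu$ is self-admissible, then
\[
\E W_p\big(\sA(\mu^N,\mu^N),\sA(\mu,\mu)\big)\leq C\big(\E W_p(\mu^N,\mu)+N^{-1/2}\big).
\]
If $(\mu,\rho)$ is cross-admissible, $\mu\in\cP_p$, and $\hat\mu$ is either $\mu$ or an empirical measure $\mu^M$ independent of $\rho^N$, then
\[
\E W_p\big(\sA(\hat\mu,\rho^N),\sA(\mu,\rho)\big)\leq C\big(\E W_p(\hat\mu,\mu)+N^{-1/2}\big).
\]
\end{theorem}

\begin{proof}
In either setting of Lemma~\ref{lem:average}, let $v=\fA(\xi;\rho^N)-\fA(\xi;\rho)$. By \eqref{eq:couplings} and \eqref{eq:lip}, as in \eqref{eq:final}, it suffices to show that $\|v\|_p\leq CN^{-1/2}$. Put
\[
S=\frac2N\Big|\sum_{j=1}^Nk(\xi,Y_j)\Big|,\qquad H=\max_{j\in[N]}|Y_j|+|\fA(\xi;\rho)|.
\]
We always have $|v|\leq H$, and Lemma~\ref{lem:ratio} gives $|v|\leq S$ when $S<1$. The variable $Y_1$ has all moments, and so does $\fA(\xi;\rho)$, by \eqref{eq:lip} and \eqref{eq:H1}. Hence $\|H\|_n\leq C_nN^{1/n}$ for every $n>p$. With $q=p+\frac12$, H\"older's inequality, Markov's inequality and Lemma~\ref{lem:average} give
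\[
\|v\|_p\leq\|S\|_p+\|H\|_n\,\mathbb P(S\geq1)^{\frac1p-\frac1n}
\leq CN^{-1/2}+C_nN^{\frac1n-\frac q2(\frac1p-\frac1n)}.
\]
Since $q>p$, the last exponent is below $-1/2$ for a large fixed $n$.
\end{proof}

\subsection{Grouped Evaluation, Multihead Attention and Set Transformers}

\begin{corollary}[Extensions]\label{cor:extensions}
Assume the hypotheses of Theorem~\ref{thm:stack}.
\begin{enumerate}
\item Split the sample into $G$ groups of size $N_G=N/G$, run the stack on each group, and average the output measures. The average satisfies \eqref{eq:refined} with $N^{-1/2}$ replaced by $N_G^{-1/2}$.
\item Let every block have type $\tS$. Apply a Lipschitz map $g$ to the output tokens, pool with an $\tR$ block at each of finitely many fixed seeds $s_i$, and apply a Lipschitz readout, as in the Set Transformer \citep{lee}. The resulting vector has expected error at most $CN^{-1/2}$.
\item Theorem~\ref{thm:stack} and parts 1 and 2 hold with any fixed number of heads, provided that each head satisfies the first-block condition.
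\end{enumerate}
\end{corollary}

\begin{proof}
For part 1, run Steps 1 and 2 in each group, and average the couplings in \eqref{eq:couplings}. The map $T_L$ is the same for all groups, and their label laws average to $\lambda_L^N$. So \eqref{eq:final} holds with $D_L$ computed at sample size $N_G$.

For part 2, replace $\Phi_L$ by the bounded Lipschitz map $g\circ\Phi_L$, and append the $\tR$ block with auxiliary law $\delta_{s_i}$. Its output is the Dirac mass at the $i$th pooled token. Apply \eqref{eq:refined} and sum over $i$.

For part 3, absorb the output projection into the value matrices, so that $V\fA$ becomes a finite sum $\sum_hV_h\fA_h$. Since $\min\{1,\sum_ht_h\}\leq\sum_h\min\{1,t_h\}$ for $t_h\geq0$, inequality \eqref{eq:block} holds with $k$ the concatenation of the kernels of the heads. Lemma~\ref{lem:average} applies to each of them.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

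The original proof uses the boundedness of layer normalization to make the inputs of later layers compact. Using it also to truncate the error of the current layer turns attention into a linear statistic of the keys. The Stack Limit theorem then follows from a standard coupling and the Marcinkiewicz--Zygmund inequalities.

\subsection{Limitations}

As in the original theorem, the network is fixed and the constants may grow exponentially with depth. Conditions \eqref{eq:H1} and \eqref{eq:H2} were chosen to keep the proof short, and we do not claim that they are sharp. Corollary~\ref{cor:consistency} gives no rate.

\subsection{Future Work}

The proof of Lemma~\ref{lem:ratio} uses only that the weights are positive. It may therefore help with the non-exponential attention weights that \citet{mnm} suggest for heavy-tailed inputs. One would need substitutes for \eqref{eq:lip} and Lemma~\ref{lem:average}.

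\appendix
\section{Supporting Estimate for Attention}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:average}]
Write $u=\Theta^\top x$, $\psi=\psi_\rho$ and $q=p+\frac12$. By \eqref{eq:lip} we have $|\fA(x;\rho)|\leq|\E Y_1|+a^2|u|$, and so
\begin{equation}\label{eq:envelope}
|k(x,y)|\leq1+C\,w(x,y)\,(1+|u|+|y|).
\end{equation}

\emph{Moments of the kernel.}
The function $f(u)=a^2|u|^2/2-\psi(u)$ is convex and vanishes at $0$. Hence $f(su)\geq sf(u)$ for $s\geq1$, which rearranges to
\begin{equation}\label{eq:weight}
\|w(x,Y_1)\|_s=e^{\psi(su)/s-\psi(u)}\leq e^{(s-1)a^2|u|^2/2}.
\end{equation}
Let $t=\max\{q,2\}$. The number $q(t-1)$ equals $p+\frac12$ or $p^2-\frac14$, so it is less than $pr$. Fix $s>t$ with $q(s-1)<pr$. Since $Y_1$ has all moments, H\"older's inequality with \eqref{eq:envelope} and \eqref{eq:weight} gives
\begin{equation}\label{eq:moment}
\|k(x,Y_1)\|_t^q\leq C(1+|u|)^q\,e^{q(s-1)a^2|u|^2/2}\leq C\,e^{pr\,a^2|u|^2/2}.
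\end{equation}

\emph{Keys independent of the query.}
Let $I=[N]$ in the cross case and $I=[N]\setminus\{1\}$ in the self case. Given $\xi$, the vectors $k(\xi,Y_j)$, $j\in I$, are i.i.d.\ and centered. Apply \eqref{eq:mz} conditionally, with exponent $t\geq q$, and then use \eqref{eq:moment} and \eqref{eq:H1}:
\[
\E\Big|\sum_{j\in I}k(\xi,Y_j)\Big|^q\leq CN^{q/2}\int\|k(x,Y_1)\|_t^q\,\mu(dx)\leq CN^{q/2}.
\]
This settles the cross case.

\emph{The diagonal term.}
In the self case, the average has the one further term $k(Y_1,Y_1)/N$. It is enough to show that $k(Y_1,Y_1)\in L^q$. Jensen's inequality gives $\psi(u)\geq\langle u,\E Y_1\rangle$. Choosing $q'$ with $q<q'<2p$, we obtain
\[
w(x,x)^{q'}\leq e^{q'\|\Theta\|\,|x|\,(|x|+|\E Y_1|)}\leq C\,e^{2p\|\Theta\|\,|x|^2}.
\]
So $w(Y_1,Y_1)\in L^{q'}$ by \eqref{eq:H2}. Since $Y_1$ has all moments, \eqref{eq:envelope} and H\"older's inequality give $k(Y_1,Y_1)\in L^q$.
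\end{proof}

\end{document}
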